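\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}

\title{One Label and One Point: A Short Proof of the Risk Bounds for CUBE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the sharp error bound and asymptotic minimax
optimality of CUBE, the interaction estimator of Kim, Choi, Rasool, and Oh.
For the upper bound, inserting or deleting one random label gives a two-term
recurrence for the alias probabilities. The worst-case constant $2/(B-6)$ at
budget $B$ can be read from this recurrence without solving it. For the lower
bound, it suffices to test a response supported at one point. All the original
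formulas and constants are recovered under the original hypotheses. The lower
bound also extends to adaptive and nonlinear estimators, provided that they
are unbiased and return zero on the zero response.
\end{abstract}

\section{Introduction}

Main effects and Banzhaf interactions of a model with $d$ two-state features
are, up to scale, Fourier coefficients of a function on $\{-1,+1\}^d$. An
estimator with only $B<2^d$ evaluations cannot separate all these
coefficients. The CUBE estimator of \citet{kim2025cube} uses a random factorial
design, so that any given coefficient is unlikely to be confused with the
target.

Their main result is an exact error formula with normalized worst-case value
$2/(B-6)$, together with an asymptotically matching lower bound for a class of
balanced estimators. Two calculations carry their proof. The first evaluates
all alias probabilities by character sums and a generating function, then
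maximizes a signed ratio of binomial coefficients. The second determines the
worst-case risk of every competing design from its Fourier moments, then bounds
those moments by Parseval's identity.

This paper replaces both calculations with short probabilistic arguments. It
contributes the following:
\begin{itemize}
\item \textbf{The sharp constant from one random label.} Toggling a uniform
element in a set of labels makes their sum uniform. This observation gives the
largest alias probability and, as a by-product, the formula for all of them.
\item \textbf{The lower bound from one point.} A design rarely visits a given
point, so an unbiased estimator has large variance on the indicator of that
point. No analysis of the competing design is needed.
\item \textbf{A larger comparison class.} The same argument dispenses with
balance, reversal symmetry, equal weights, linearity, and nonadaptivity.
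\end{itemize}

\section{Related Work}

\subsection{Aliasing and Random Shifts}

The variance of a randomly shifted lattice rule is a sum of squared Fourier
coefficients over the nonzero dual lattice \citep{lecuyer2000}. The analogous
sum appears when a factorial fraction is drawn at random
\citep[Theorem~1]{chen2026}. The closest work is \citet{kim2025cube}, to whom
the results numbered 4.1--4.5 below are due. We retain their standard alias
expansion, their translation of the labels, and their example attaining the
upper bound. The simplification lies in the proofs of
Proposition~\ref{prop:alias} and Theorem~\ref{thm:lower}.

\subsection{Zero-Sum Sets and Hamming Codes}

Zero-sum subsets of $\mathbb{F}_2^r$ of even size are the words of the extended
Hamming code. Their number at each size is classical, and combinatorial
treatments of such counts include \citet{li2008} and \citet{falcone2021}.
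Identity~\eqref{eq:toggle} is a normalized form, for the extended code, of the
textbook recurrence for Hamming weight distributions
\citep[p.~129]{macwilliams1977}. We claim no novelty for the recurrence. We
prove it directly and use the fact that, written for probabilities, it
contracts toward $2^{-r}$.

\subsection{Localized Tests and Unbiased Estimation}

Functions of small support are a standard source of lower bounds for
randomized integration, in a tradition going back to Bakhvalov; see
\citet{novak2014}. In survey sampling, inclusion probabilities limit the
precision of unbiased estimators \citep{godambe1965,aronow2026}. Our lower
bound applies these ideas through the usual second-moment inequality. The
observation specific to CUBE is that a single point already gives the exact
finite-budget bound of \citet{kim2025cube}.

\section{Method}

This section recalls the definitions of \citet{kim2025cube}.

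\subsection{Target and Normalized Risk}

For $A\subseteq[d]$, let $\phi_A(z)=\prod_{j\in A}z_j$. These functions form an
orthonormal basis under the uniform measure on $\{-1,+1\}^d$, so a real
response has a unique expansion $h=\sum_R\theta_R\phi_R$. Fix any
$S\subseteq[d]$. The target is $\theta_S$, the mean of $h\phi_S$. Put
\begin{equation}
\mathcal{T}_d=\{A\subseteq[d]: |A|\text{ even},\ |A|\ge4\},
\qquad
V_S(h)=\sum_{A\in\mathcal{T}_d}\theta_{S\triangle A}^2,
\end{equation}
so that $|\mathcal{T}_d|=2^{d-1}-1-\binom d2$. For $d\ge4$, the normalized
worst-case risk of a procedure $\mathcal{A}$ with output $\widehat\theta_S$ is
\begin{equation}
\mathcal{R}_{\mathcal{A}}
=\sup_{h:\,V_S(h)>0}\frac{\E[(\widehat\theta_S-\theta_S)^2]}{V_S(h)}.
\end{equation}

\subsection{Balanced Contrast Estimators}

A procedure in the class $\mathfrak{A}_B$ chooses a random list
$x_1,\ldots,x_B\in\{-1,+1\}^d$ without seeing $h$. As a multiset, the list must
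be invariant under $x\mapsto-x$, and it must satisfy $\sum_bx_{b,i}x_{b,j}=0$
for $i\ne j$. The procedure then draws an independent uniform
$\sigma\in\{-1,+1\}^d$ and outputs
\begin{equation}\label{eq:estimator}
\widehat\theta_S=\frac1B\sum_{b=1}^B(h\phi_S)(\sigma\odot x_b),
\end{equation}
where $\odot$ is the coordinatewise product. The minimax risk is
$\mathfrak{R}_B(d;S)=\inf_{\mathcal{A}\in\mathfrak{A}_B}\mathcal{R}_{\mathcal{A}}$.

\subsection{The CUBE Design}

A budget is \emph{admissible} if $B=2M$ with $M=2^r>d$ and $r\ge1$. Let
$G=\mathbb{F}_2^r$. CUBE draws a uniform tuple $U=(u_1,\ldots,u_d)$ of distinct
nonzero labels in $G$ and applies \eqref{eq:estimator} to the $B$ rows
\begin{equation}
x(\eta,t)=\bigl(\eta(-1)^{\langle u_j,t\rangle}\bigr)_{j\in[d]},
\qquad \eta\in\{-1,+1\},\quad t\in G.
\end{equation}

\section{Theory}

In Sections~\ref{sec:expansion}--\ref{sec:upper}, the budget is admissible and
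$\widehat\theta_S$ is the CUBE estimate. None of the proofs relies on a cited
result.

\subsection{Alias Expansion}\label{sec:expansion}

Let $\mathcal{K}(U)$ be the family of sets $A\subseteq[d]$ of even size with
$\sum_{j\in A}u_j=0$. It contains $\emptyset$, and it contains no pair because
the labels are distinct.

\begin{theorem}[Alias expansion]\label{thm:expansion}
For every response and every realization of $U$ and $\sigma$,
\begin{equation}\label{eq:expansion}
\widehat\theta_S-\theta_S
=\sum_{\emptyset\ne A\in\mathcal{K}(U)}\theta_{S\triangle A}\,\phi_A(\sigma).
\end{equation}
\end{theorem}

\begin{proof}
Insert $h\phi_S=\sum_A\theta_{S\triangle A}\phi_A$ into \eqref{eq:estimator}
and use
\[
\phi_A(\sigma\odot x(\eta,t))
=\phi_A(\sigma)\cdot\eta^{|A|}(-1)^{\langle\sum_{j\in A}u_j,\,t\rangle}.
\]
The factor after the dot averages over $(\eta,t)$ to $1$ if
$A\in\mathcal{K}(U)$ and to $0$ otherwise. The term $A=\emptyset$ is
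$\theta_S$.
\end{proof}

Averaging over $\sigma$ shows that CUBE is unbiased given $U$. If $|S|=2$,
every index $S\triangle A$ in \eqref{eq:expansion} is nonempty and of even
size, so adding a constant or an odd function to $h$ does not change the
estimate. CUBE lies in $\mathfrak{A}_B$, since $\eta$ provides reversal symmetry
and the row average just computed vanishes for pairs.

\subsection{Alias Probabilities from One Label}

By symmetry, $p_s=\Pr(A\in\mathcal{K}(U))$ depends on $A$ only through
$s=|A|$. It is zero for odd $s$ and for $s=2$.

\begin{proposition}[Alias probabilities]\label{prop:alias}
If $M\ge4$, then $p_s\le1/(M-3)$ for $1\le s\le d$, with equality when $s=4$.
Moreover, for every admissible budget and every even $s\le d$,
\begin{equation}\label{eq:closed}
p_s=\frac1M\left[1+(M-1)(-1)^{s/2}\frac{\binom{M/2}{s/2}}{\binom Ms}\right].
\end{equation}
\end{proposition}

\begin{proof}
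For $0\le s\le M$, let $q_s$ be the probability that a uniform $s$-subset of
$G$ sums to zero. Then $p_s=q_s$ for even $s\le d$. Indeed, adding one
independent uniform $c\in G$ to all $s$ labels preserves their sum. It also
makes their set uniform, since each $s$-set arises for exactly the $M-s$ values
of $c$ outside it.

For $0<k<M$, take a uniform $k$-subset $Y\subseteq G$ and an independent
uniform $v\in G$. The set $Y\triangle\{v\}$ has sum $v+\sum_{y\in Y}y$, which
vanishes with probability $1/M$. This set is a uniform $(k-1)$-subset with
probability $k/M$ and a uniform $(k+1)$-subset otherwise. Hence
\begin{equation}\label{eq:toggle}
kq_{k-1}+(M-k)q_{k+1}=1,
\qquad\text{that is,}\qquad
q_{k+1}-\frac1M=-\frac{k}{M-k}\Bigl(q_{k-1}-\frac1M\Bigr).
\end{equation}

Let $M\ge4$. Since $q_2=0$, the case $k=3$ gives $q_4=1/(M-3)>1/M$. The
multiplier $k/(M-k)$ is at most one for $k\le M/2$. Thus, for even
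$4\le s\le M/2$, the number $q_s$ is no farther from $1/M$ than $q_4$ is, and
so $q_s\le q_4$. The elements of $G$ sum to zero, because each coordinate
equals $1$ an even number $M/2$ of times. Taking complements therefore gives
$q_s=q_{M-s}$, which extends the bound to all even $0<s<M$.

For the explicit formula, apply \eqref{eq:toggle} with $k=1,3,\ldots,s-1$,
starting from $q_0=1$:
\[
q_s-\frac1M=\frac{M-1}{M}\,(-1)^{s/2}\,
\frac{1\cdot3\cdots(s-1)}{(M-1)(M-3)\cdots(M-s+1)}.
\]
This is \eqref{eq:closed}, because the even factors in the numerator and
denominator of $\binom Ms=M(M-1)\cdots(M-s+1)/s!$ form $\binom{M/2}{s/2}$.
\end{proof}

Formula~\eqref{eq:closed} is included to recover the complete original
statement. No later argument uses it.

\subsection{Exact Error and Worst-Case Constant}\label{sec:upper}

\begin{theorem}[Sharp error bound]\label{thm:upper}
For every response,
\begin{equation}\label{eq:mse}
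\E[(\widehat\theta_S-\theta_S)^2]=\sum_{R\ne S}p_{|S\triangle R|}\,\theta_R^2.
\end{equation}
If $M\ge4$, this is at most $2V_S(h)/(B-6)$. If $d\ge4$, then
$\mathcal{R}_{\mathrm{CUBE}}=2/(B-6)$, and the supremum is attained.
\end{theorem}

\begin{proof}
The variables $\phi_A(\sigma)$ are orthonormal and independent of $U$, so
\eqref{eq:expansion} has mean square
$\sum_{A\ne\emptyset}p_{|A|}\theta_{S\triangle A}^2$. This is \eqref{eq:mse}.
Only sets $A\in\mathcal{T}_d$ contribute, and Proposition~\ref{prop:alias}
bounds their weights by $1/(M-3)=2/(B-6)$. Equality holds for
$h=\phi_{S\triangle\{1,2,3,4\}}$.
\end{proof}

\subsection{Minimax Comparison from One Point}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge4$ and $1\le B\le2^d$, with $B$ not necessarily admissible. Every
$\mathcal{A}\in\mathfrak{A}_B$ satisfies
\begin{equation}\label{eq:lower}
\mathcal{R}_{\mathcal{A}}\ge\frac{2^d/B-1}{2^{d-1}-1-\binom d2}.
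\end{equation}
\end{theorem}

\begin{proof}
Put $N=2^d$ and let $h$ be the indicator of any point $z_*$. All its
coefficients are $\pm1/N$, so $V_S(h)=|\mathcal{T}_d|\,\theta_S^2>0$. Each
query $\sigma\odot x_b$ is uniform. Hence $\widehat\theta_S$ is unbiased, and
the event $H$ that $z_*$ is queried has probability at most $B/N$. The estimate
is zero outside $H$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\theta_S^2=\bigl(\E[\widehat\theta_S\mathbf{1}_H]\bigr)^2
\le\frac BN\,\E[\widehat\theta_S^{\,2}].
\end{equation}
The mean squared error $\E[\widehat\theta_S^{\,2}]-\theta_S^2$ is therefore at
least $(N/B-1)\theta_S^2$. Divide by $V_S(h)$.
\end{proof}

\begin{corollary}[Optimality of CUBE]\label{cor:optimal}
For $d\ge4$ and admissible $B<2^d$,
\begin{equation}\label{eq:sandwich}
\frac2B\Bigl(1-\frac B{2^d}\Bigr)
\le\frac{2^d/B-1}{2^{d-1}-1-\binom d2}
\le\mathfrak{R}_B(d;S)
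\le\mathcal{R}_{\mathrm{CUBE}}=\frac2{B-6}.
\end{equation}
If $B\to\infty$ and $B/2^d\to0$ through admissible budgets, then
$\mathfrak{R}_B(d;S)=(2/B)(1+o(1))$ and
$\mathcal{R}_{\mathrm{CUBE}}/\mathfrak{R}_B(d;S)\to1$. At $(d,B)=(5,16)$, both
risks equal $1/5$.
\end{corollary}

\begin{proof}
The inequalities follow from $|\mathcal{T}_d|\le2^{d-1}$,
Theorem~\ref{thm:lower}, and Theorem~\ref{thm:upper}, since CUBE lies in
$\mathfrak{A}_B$. Both ends of \eqref{eq:sandwich} are $(2/B)(1+o(1))$ in the
stated limit. At $(5,16)$, the second expression is $1/5$ and the last is
$2/10$.
\end{proof}

This completes the proof of the results of \citet{kim2025cube}. The lower bound
used so little about $\mathfrak{A}_B$ that the class can be enlarged.

\begin{corollary}[Adaptive and nonlinear competitors]\label{cor:adaptive}
Theorem~\ref{thm:lower} and Corollary~\ref{cor:optimal} remain true when
$\mathfrak{A}_B$ is replaced by the class of all randomized algorithms that
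query at most $B$ values of $h$, are unbiased for $\theta_S$ for every $h$, and
return zero almost surely when $h=0$.
\end{corollary}

\begin{proof}
Run the algorithm on $h=0$. The query probabilities of the $N$ points sum to at
most $B$, so for some $z_*$ the event $H$ that this run queries $z_*$ has
probability at most $B/N$. Now run it on the indicator of $z_*$ with the same
random seed. Outside $H$ the two runs coincide, and the output is zero almost
surely. Thus \eqref{eq:cs} holds and yields \eqref{eq:lower} as before. The
enlarged class contains CUBE, so \eqref{eq:sandwich} also holds.
\end{proof}

\section{Discussion}

\subsection{Recurrence and Closed Form}

\citet{kim2025cube} first derive \eqref{eq:closed} by Fourier inversion on $G$
and coefficient extraction from $(1+x)^{M/2}(1-x)^{M/2}$. They then separate
the residues of $s$ modulo four and compare successive binomial ratios. The
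quotient that emerges is the multiplier $k/(M-k)$ of \eqref{eq:toggle}. Here it
appears at the outset, as the odds of deleting rather than inserting a label.
The inversion, the generating function, the binomial ratios, and the split
modulo four all drop out of the proof of the bound.

\subsection{One Response for All Designs}

The original lower bound derives an error formula for a general design,
identifies its worst-case risk with the largest expected squared moment, bounds
that maximum by an average, and estimates the average through Parseval's
identity and row multiplicities. The indicator of a point has equal energy in
every coefficient, so testing it performs the same averaging implicitly. Its
error can be bounded just by asking whether the point is queried. The proof
thus supplies one explicit response that witnesses \eqref{eq:lower} for every
procedure in $\mathfrak{A}_B$ and every target $S$.

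\subsection{Limitations and Future Work}

The constants are those of \citet{kim2025cube}, and we do not close the gap in
\eqref{eq:sandwich} at general finite budgets. Corollary~\ref{cor:adaptive}
covers their centered paired Monte Carlo baseline, which lies outside
$\mathfrak{A}_B$. It does not cover biased regression or surrogate estimators,
for which a different test family would be needed.

\section{Conclusion}

The risk bounds for CUBE follow from the alias expansion and two elementary
facts. Toggling a uniform label makes a sum uniform, which gives the constant
$2/(B-6)$. A list of $B$ uniform queries meets a fixed point with probability
at most $B/2^d$, which gives the asymptotically matching lower bound.

\section*{Broader Impact Statement}

The estimator is unchanged. Its guarantees concern average numerical error and
do not justify a causal reading of an estimated interaction.

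\section*{Reproducibility}

No proof depends on computation. As a check by hand, \eqref{eq:toggle} with
$M=16$ gives $(q_4,q_6,q_8)=(1/13,\,8/143,\,29/429)$. Multiplying by
$\binom{16}{s}$ gives $140$, $448$, and $870$, the known numbers of words of
weights $4$, $6$, and $8$ in the extended Hamming code of length $16$.

\end{document}
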